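\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\irr}{\overline{\mathrm{irr}}}
\newcommand{\eps}{\varepsilon}

\title{A Counting Approach to Path Consistency\\ in Sparse Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Linearized Bregman Iterations (GLBI) compute a whole sparse regularization path in one run. The main theorem of Huang and Yao (2018) says that, under Restricted Strong Convexity and an Irrepresentable Condition, the early stopped path has no false positives, recovers the signs of strong signals, and attains the usual $\ell_2$ error rate. We give a short, self-contained proof. It counts the iterates by the size of their error, and one integral then yields both sign consistency and the $\ell_2$ bound, with slightly better constants. It needs no Bihari inequality, no division of the path into phases, and no continuous-time limit. The printed statement requires three small amendments, concerning the rounding of the stopping time, the initial intercept, and the monotonicity of the loss. Examples show that it is false without any one of them.
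\end{abstract}

\section{Introduction}
\label{sec:intro}

Many models in high dimensional statistics have a parameter $\theta^\star=(\alpha^\star,\beta^\star)\in\mathbb{R}^q\times\mathbb{R}^p$ made of an intercept $\alpha^\star$ and a sparse vector $\beta^\star$. Given a loss $\ell$ built from the data, the classical way to find the support of $\beta^\star$ is to solve
\begin{equation}
\label{eq:lasso}
\min_{\alpha,\beta}\ \bigl(\ell(\alpha,\beta)+\nu\|\beta\|_1\bigr)
\end{equation}
for many values of $\nu$.

\begin{example}[Sparse linear regression]
\label{ex:linear}
With the squared loss, \eqref{eq:lasso} is the Lasso. \citet{ZY06} and \citet{W09} proved that it selects the true model under Restricted Strong Convexity (RSC) and an Irrepresentable Condition (IRR).
\end{example}

\begin{example}[Sparse logistic regression]
\label{ex:logistic}
For the logistic loss, \citet{RWL10} obtained a similar guarantee and used it to learn Ising models.
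\end{example}

\citet{HY18} replaced the family of problems \eqref{eq:lasso} by a single run of the \emph{Generalized Linearized Bregman Iterations (GLBI)},
\begin{subequations}
\label{eq:glbi}
\begin{align}
\alpha_{k+1}&=\alpha_k-\kappa\delta\,\nabla_\alpha\ell(\theta_k),\\
z_{k+1}&=z_k-\delta\,\nabla_\beta\ell(\theta_k),\\
\beta_{k+1}&=\kappa\,\mathcal{S}(z_{k+1}).
\end{align}
\end{subequations}
Here $\theta_k=(\alpha_k,\beta_k)$, $z_0=\beta_0=0$, $\kappa,\delta>0$, and $\mathcal{S}(z)=\sign(z)\max(|z|-1,0)$ acts entrywise. Their main theorem establishes \textbf{path consistency}: with a suitable early stopping, \eqref{eq:glbi} has guarantees comparable to those of \eqref{eq:lasso}.

Their proof follows the method of \citet{ORXYY16}, also used by \citet{HSXY17}, and we know of no other proof. A potential $\Psi_k$ is shown to satisfy a generalized Bihari inequality $\Psi_{k+1}-\Psi_k\le-\lambda'\delta F^{-1}(\Psi_k)$, where $F^{-1}$ is the generalized inverse of a discontinuous function with three pieces. Sign consistency is obtained by cutting the path into four phases and bounding the duration of each. The $\ell_2$ bound takes a second argument with another comparison function. All this is done for a limiting differential inclusion and then adapted to the iteration.

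\medskip
\noindent\textbf{\emph{Can the analysis be as short as the algorithm?}}
\medskip

Our observation is that the rate of decay of $\Psi_k$ is not needed. Let $r_k$ measure the error at step $k$, so that this step lowers the potential by at least $\lambda'\delta r_k^2$. When the error first falls to a level $r$, at most an explicit amount $G(r)$ of potential is left. This amount has to pay for every step with $r_k\le r$, in whatever order these steps come:
\[
\lambda'\delta\sum_{k:\ r_k\le r}r_k^2\le G(r).
\]
Now integrate against $2r^{-3}\,\mathrm{d}r$. Since $r_k^2\int_{r_k}^\infty 2r^{-3}\,\mathrm{d}r=1$, the sum turns into the \emph{number of steps}. The resulting inequality (Lemma \ref{lem:count}) gives sign consistency and the $\ell_2$ bound in a few lines each.

The counting inequality is our contribution to the proof. The other ingredients are known, and we prove them again in full. The oracle dynamics, the potential, its estimate through the coordinates of wrong sign, the no-false-positive argument, and the passage from one good iterate to a later one come from \citet{ORXYY16} and \citet{HY18}. For the squared loss, \eqref{eq:glbi} goes back to \citet{YODG08}, and \citet{Y10} identified it with gradient descent on a smooth dual function. We use this smoothness to get the one-step decrease of the potential, as do \citet[Lemma 3.1]{DDZ24}. Bounding a tail sum by the current error is familiar from {\L}ojasiewicz-type analyses \citep{AB09}, and integration over levels is the standard layer-cake device.

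Section \ref{sec:theory} states the theorem, and Appendix \ref{sec:proof} contains its entire proof. Appendix \ref{sec:examples}, on which the proof does not depend, justifies our amendments to the original statement.

\section{Path Consistency of GLBI}
\label{sec:theory}

The loss $\ell$ is twice continuously differentiable on an open convex set containing the points considered, and $q=0$ is allowed. Let $S$ be the support of $\beta^\star$, let $s=|S|\ge1$, and let $S_\alpha$ consist of $S$ and the $q$ coordinates of $\alpha$. The set $S^c$ indexes the remaining coordinates of $\beta$. The \emph{oracle estimator} $\theta^o=(\alpha^o,\beta^o)$ is a minimizer of $\ell$ subject to $\beta_{S^c}=0$.

The \emph{oracle dynamics} $\theta_k'=(\alpha_k',\beta_k')$ is \eqref{eq:glbi} with the coordinates in $S^c$ frozen at zero. With $w_k=(\alpha_k'/\kappa,\,z_{k,S}')$ and $T(a,z):=\kappa\,(a,\mathcal{S}(z))$, it reads
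\begin{equation}
\label{eq:oracle}
w_{k+1}=w_k-\delta\,\nabla_{S_\alpha}\ell(\theta_k'),\qquad
\theta_{k,S_\alpha}'=T(w_k),\qquad \beta_{k,S^c}'=0,
\end{equation}
and starts from $w_0=(\alpha_0/\kappa,0)$. GLBI coincides with it for as long as $\beta_{k,S^c}=0$.

\subsection{Basic Assumptions}

Both assumptions are those of \citet{HY18}. Write
\[
\bar H(\theta):=\int_0^1\nabla^2\ell\bigl(\theta^\star+\mu(\theta-\theta^\star)\bigr)\,\mathrm{d}\mu,
\qquad
\irr_k:=\bar H_{S^c,S_\alpha}(\theta_k')\,\bar H_{S_\alpha,S_\alpha}(\theta_k')^{-1}.
\]

\begin{assumption}[RSC]
\label{as:rsc}
For some $\lambda,\Lambda>0$, we have $\lambda I\preceq\nabla^2_{S_\alpha,S_\alpha}\ell\preceq\Lambda I$ on the segment $[\theta^\star,\theta^o]$ and on all the segments $[\theta_k',\theta^o]$, $k\ge0$.
\end{assumption}

\begin{assumption}[IRR]
\label{as:irr}
The matrices $\irr_k$ are defined, and for some $\eta\in(0,1]$ and $C>0$,
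\[
\sup_{n\ge1}\Bigl\|\sum_{k<n}\irr_k\,(w_{k+1}-w_k)\Bigr\|_\infty<1-\frac\eta2,
\qquad
\sup_{k\ge0}\bigl\|\irr_k\bigr\|_\infty\le C.
\]
\end{assumption}

\subsection{Path Consistency Theorem}

Let $\eps:=\|\nabla\ell(\theta^\star)\|_\infty>0$, and set
\[
\lambda':=\lambda\Bigl(1-\frac{\kappa\delta\Lambda}2\Bigr),\qquad
\bar\tau:=\frac{\eta}{2(C+1)\eps}.
\]

\begin{theorem}[Consistency of GLBI]
\label{thm:main}
Let Assumptions \ref{as:rsc} and \ref{as:irr} hold, with $\lambda'>0$ and $\kappa\ge2\|\theta_0-\theta^o\|_2$. Let $K=\lfloor\bar\tau/\delta\rfloor$.

\emph{No-false-positive}: $\beta_{k,S^c}=0$ for $0\le k\le K$.

\emph{Sign consistency}: $\sign(\beta_K)=\sign(\beta^\star)$, provided that
\begin{equation}
\label{eq:signal}
\beta^\star_{\min}:=\min_{j\in S}|\beta_j^\star|\ge
\max\Bigl(2\|\beta_S^o-\beta_S^\star\|_\infty,\ \frac{(8\log s+18)(C+1)}{\lambda'\eta}\,\eps\Bigr).
\end{equation}

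\emph{$\ell_2$ consistency}: If $\hat k$ minimizes $\ell(\theta_k)$ over $0\le k\le K$, then
\begin{equation}
\label{eq:l2}
\|\theta_{\hat k}-\theta^\star\|_2\le\frac{13(C+1)\sqrt s}{\lambda'\eta}\,\eps+\frac{\sqrt{s+q}}{\lambda}\,\eps,
\end{equation}
which is at most $15(C+1)\sqrt s\,\eps/(\lambda'\eta)$ when $q\le1$. One can take $\hat k=K$ if $\ell(\theta_k')$ is non-increasing. This is the case whenever the upper bound in Assumption \ref{as:rsc} also holds on the segments $[\theta_k',\theta_{k+1}']$.

Both consistency statements remain true for any larger $K$ up to which the path has no false positive.
\end{theorem}

\begin{remark}[Constants]
Theorem 1 of \citet{HY18} stops at $\bar k=\lceil\bar\tau/\delta\rceil$. For sign consistency it requires $\bar k\ge5$ and divides the last term of \eqref{eq:signal} by $1-4/\bar k$. Neither is needed here. Its $\ell_2$ bound has $20$ in place of $15$, and is derived for a scalar intercept. Some dependence on $q$ is unavoidable: if $\ell=\frac12\|\theta-\theta^\star-\eps\mathbf 1\|_2^2$ and $\kappa\delta=1$, then $\|\alpha_k-\alpha^\star\|_2=\eps\sqrt q$ for all $k\ge1$.
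\end{remark}

\begin{remark}[Amendments]
\label{rem:amend}
Theorem \ref{thm:main} departs from the printed statement in three other places.
\begin{itemize}
\item[(a)] The stopping time is rounded down, so $K$ is $\bar k$ or $\bar k-1$. By the last sentence of the theorem, the conclusions also hold at $\bar k$ unless that one step creates a false positive.
\item[(b)] The printed condition $\kappa\ge2\|\theta^o\|_2$ becomes $\kappa\ge2\|\theta_0-\theta^o\|_2$. The two agree if $\alpha_0=0$ or there is no intercept. The second is the hypothesis of the continuous-time result \citep[Theorem 2]{HY18}, whose proof the original discrete argument follows.
\item[(c)] The $\ell_2$ bound at the last iterate uses the monotonicity of the loss. The original proof uses it too, and asserts it without proof in its Appendix A, but it does not follow from Assumption \ref{as:rsc}. It does hold if RSC holds on a convex set containing the oracle path. That is the form in which Huang and Yao verify RSC for Examples \ref{ex:linear} and \ref{ex:logistic}.
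\end{itemize}
\end{remark}

None of these changes is a cost of the shorter proof.

\begin{proposition}
\label{prop:examples}
If any one of the amendments (a), (b), (c) is omitted, then Theorem 1 of \citet{HY18} is false, even with the other two in place.
\end{proposition}

\appendix

\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

\section{Proof of Path Consistency}
\label{sec:proof}

\subsection{Properties of the Oracle Dynamics}

We identify vectors that vanish on $S^c$ with their restrictions to $S_\alpha$. Define
\[
e_k:=\theta_k'-\theta^o,\qquad
H_k:=\int_0^1\nabla^2_{S_\alpha,S_\alpha}\ell(\theta^o+\mu e_k)\,\mathrm{d}\mu,\qquad
d_k:=\|e_k\|_2,\qquad
r_k:=\sqrt{e_k^TH_ke_k/\lambda}.
\]
RSC gives $\lambda I\preceq H_k\preceq\Lambda I$, so $d_k\le r_k$ and $H_k^2\preceq\Lambda H_k$. Since $\nabla_{S_\alpha}\ell(\theta^o)=0$, the update \eqref{eq:oracle} is $w_{k+1}=w_k-\delta H_ke_k$.

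For $w=(a,z)$ put $\rho=z-\mathcal{S}(z)\in[-1,1]^s$, and consider the \emph{potential}
\begin{equation}
\label{eq:psi}
\Psi(w):=\frac{\|T(w)-\theta^o\|_2^2}{2\kappa}+\sum_{j\in S}\bigl(|\beta_j^o|-\rho_j\beta_j^o\bigr),
\qquad \Psi_k:=\Psi(w_k).
\end{equation}
The $j$-th summand lies in $[0,2|\beta_j^o|]$. It vanishes if $T(w)_j\,\beta_j^o>0$, for then $\rho_j=\sign(\beta_j^o)$.

Expanding the square and using $w=T(w)/\kappa+(0,\rho)$, we find that $\Psi(w)$ equals $\|T(w)\|_2^2/(2\kappa)-\langle w,\theta^o\rangle$ plus a constant. As $(\mathcal{S}^2/2)'=\mathcal{S}$, its gradient is $T(w)-\theta^o$, which is $\kappa$-Lipschitz. Therefore
\begin{equation}
\label{eq:descent}
\Psi_{k+1}\le\Psi_k-\delta\,e_k^TH_ke_k+\frac{\kappa\delta^2}2\|H_ke_k\|_2^2
\le\Psi_k-\lambda'\delta\,r_k^2 .
\end{equation}

Let $b:=\min_{j\in S}|\beta_j^o|$, $c:=2+1/(4\sqrt s)$, and $\phi(r):=\min(\sqrt s,\,r/b)$, with $\phi\equiv\sqrt s$ if $b=0$.

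\begin{lemma}[Counting inequality]
\label{lem:count}
Let Assumption \ref{as:rsc} hold, with $\lambda'>0$ and $\kappa\ge2d_0$. For any $K\ge0$ such that $m:=\min_{k\le K}r_k>0$,
\begin{equation}
\label{eq:count}
\lambda'\delta\,(K+1)\le2c\int_m^\infty\frac{\phi(r)}{r^2}\,\mathrm{d}r .
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\ge m$, and let $i$ be the first index with $d_i\le r$. It exists because $d_k\le r_k$. Either $i=0$ or $d_0>r$, so $d_i\le d_0$. Also $\sqrt s\,b\le\|\beta^o\|_2\le d_0$. Hence $\kappa\ge2\max(d_i,\sqrt s\,b)$, which gives $d_i/(2\kappa)\le\phi(r)/(4\sqrt s)$.

On the set $N=\{j\in S:\ \beta_{i,j}'\beta_j^o\le0\}$ we have $|\beta_j^o|\le|e_{i,j}|$. Thus $|N|\,b^2\le\sum_{j\in N}(\beta_j^o)^2\le r^2$, and $\sqrt{|N|}\le\phi(r)$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\Psi_i\le\frac{d_i^2}{2\kappa}+2\sum_{j\in N}|\beta_j^o|
\le\frac{r\phi(r)}{4\sqrt s}+2r\sqrt{|N|}\le c\,r\phi(r).
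\]
Every $k$ with $r_k\le r$ has $d_k\le r$, and so $k\ge i$. Summing \eqref{eq:descent} over $k\ge i$ and using $\Psi\ge0$, we obtain
\[
\lambda'\delta\sum_{k\le K:\ r_k\le r}r_k^2\le c\,r\phi(r).
\]
Multiply by $2r^{-3}$ and integrate over $r\ge m$. Each $k\le K$ contributes $r_k^2\int_{r_k}^\infty2r^{-3}\,\mathrm{d}r=1$ to the sum, which proves \eqref{eq:count}.
\end{proof}

\subsection{Main Result on GLBI}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{No-false-positive.} Let $g=\nabla\ell(\theta^\star)$. We have $\nabla\ell(\theta_k')-g=\bar H(\theta_k')(\theta_k'-\theta^\star)$, and $\theta_k'-\theta^\star$ vanishes on $S^c$. Comparing the blocks $S^c$ and $S_\alpha$ gives
\[
\nabla_{S^c}\ell(\theta_k')=\irr_k\bigl(\nabla_{S_\alpha}\ell(\theta_k')-g_{S_\alpha}\bigr)+g_{S^c}.
\]
Suppose that $\beta_{k,S^c}=0$, and hence $\theta_k=\theta_k'$, for all $k<n$. Multiplying by $-\delta$ and summing,
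\begin{equation}
\label{eq:off}
z_{n,S^c}=\sum_{k<n}\irr_k\,(w_{k+1}-w_k)+\delta\sum_{k<n}\bigl(\irr_k\,g_{S_\alpha}-g_{S^c}\bigr).
\end{equation}
If $n\delta\le\bar\tau$, then IRR yields $\|z_{n,S^c}\|_\infty<1-\eta/2+n\delta(C+1)\eps\le1$, so $\beta_{n,S^c}=0$. The claim follows by induction.

From now on we use only two facts about $K$: that $\theta_k=\theta_k'$ for $k\le K$, and that $(K+1)\delta>\bar\tau$. The last sentence of the theorem is therefore covered as well. Let $m=\min_{k\le K}r_k$, attained at $k=i$.

\medskip
\emph{Sign consistency.} By \eqref{eq:signal}, $\sign(\beta^o)=\sign(\beta^\star)$ and $b\ge\beta^\star_{\min}/2\ge(2\log s+9/2)/(\lambda'\bar\tau)$. If $m\ge b$, then Lemma \ref{lem:count} and the inequality $2+\log s\le2\sqrt s$ give
\[
\lambda'\bar\tau<2c\int_b^\infty\frac{\phi(r)}{r^2}\,\mathrm{d}r
=\frac{c\,(2+\log s)}b\le\frac{2\log s+9/2}b\le\lambda'\bar\tau,
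\]
which is absurd. So $d_i\le m<b$. Then $\beta_i$ has the signs of $\beta^o$, and the sum in \eqref{eq:psi} vanishes at $w_i$. Consequently
\[
d_K^2\le2\kappa\Psi_K\le2\kappa\Psi_i=d_i^2<b^2,
\]
and $\beta_K$ has the signs of $\beta^o$ too.

\medskip
\emph{$\ell_2$ consistency.} Since $\phi\le\sqrt s$ and $c\le9/4$, Lemma \ref{lem:count} gives
\[
m\le\frac{2c\sqrt s}{\lambda'\bar\tau}\le\frac{9(C+1)\sqrt s}{\lambda'\eta}\,\eps
\]
(this is trivial if $m=0$). By Taylor's formula and RSC,
\[
\frac\lambda2\,d_k^2\le\ell(\theta_k')-\ell(\theta^o)
=\int_0^1(1-\mu)\,e_k^T\nabla^2_{S_\alpha,S_\alpha}\ell(\theta^o+\mu e_k)\,e_k\,\mathrm{d}\mu
\le\lambda r_k^2 .
\]
As $\ell(\theta_{\hat k})\le\ell(\theta_i)$, it follows that $d_{\hat k}\le\sqrt2\,m$. Moreover $g_{S_\alpha}=\bar H_{S_\alpha,S_\alpha}(\theta^o)(\theta^\star-\theta^o)$, so RSC gives $\|\theta^o-\theta^\star\|_2\le\sqrt{s+q}\,\eps/\lambda$. Adding the two bounds proves \eqref{eq:l2}, because $9\sqrt2<13$. For $q\le1$ the constant $15$ comes from $s+q\le2s$ and $\lambda'\eta\le\lambda$.

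Finally, suppose that $\nabla^2_{S_\alpha,S_\alpha}\ell\preceq\Lambda I$ on $[\theta_k',\theta_{k+1}']$, and put $\Delta=\theta_{k+1}'-\theta_k'$. The map $T$ acts on each coordinate by a non-decreasing $\kappa$-Lipschitz function, so
\[
\|\Delta\|_2^2\le\kappa\langle w_{k+1}-w_k,\Delta\rangle=-\kappa\delta\,\langle\nabla_{S_\alpha}\ell(\theta_k'),\Delta\rangle.
\]
Hence $\ell(\theta_{k+1}')-\ell(\theta_k')\le\bigl(\Lambda/2-1/(\kappa\delta)\bigr)\|\Delta\|_2^2\le0$.
\end{proof}

\section{Proof of Proposition \ref{prop:examples} on the Amendments}
\label{sec:examples}

\paragraph{(a) Rounding up.}
Let $q=0$, let $n$ be a large integer, and put $\eps=1/(3n-1)$. Take $\beta^\star=(1+\eps,0,\dots,0)$, $g=(\eps,-\eps,\dots,-\eps)$, and
\[
\ell(\beta)=\tfrac14(\beta-\beta^\star)^T(I+\mathbf 1\mathbf 1^T)(\beta-\beta^\star)+g^T\beta .
\]
Then $\beta_1^o=1$, $\lambda=\Lambda=1$, and every entry of $\irr_k$ equals $C=1/2$. With $\kappa=2$ and $\delta=1/2$, the oracle dynamics is $w_k=\min(k,3)/2$. So IRR holds for every $\eta<1/2$. For $\eta$ close to $1/2$, the ratio $\bar\tau/\delta=2\eta(n-1/3)$ lies in $(n-1,n)$, and $\bar k=n$.

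There is no false positive before step $n$, so \eqref{eq:off} applies. For every $j\ge2$ it gives $z_{n,j}=3/4+3n\eps/4=1+\eps/4$, that is, $\beta_{\bar k,j}=\eps/2$. Thus all null variables are selected at $\bar k$, although the original signal condition holds for large $n$. The error is at least $\eps\sqrt{p-1}/2$, so the $\ell_2$ bound also fails at $\bar k$ for large $p$.

\paragraph{A common setting for (b) and (c).}
Let $q=1$, $p=2$ and $\theta^\star=(\alpha^\star,1,0)$. Write $x=\alpha-\alpha^\star$, $y=1-\beta_1$, and
\[
\ell=\tfrac12(x^2+y^2)+P(x,y)+\tfrac12(\beta_2+\eps)^2,
\]
where $P\ge0$ is $C^2$ and $P(0,0)=0$. Then $\theta^o=\theta^\star$. In both examples RSC will hold with $\lambda=1$, and $h:=\kappa\delta\le1/\Lambda$, so that $\lambda'\ge1/2$. Since $\irr_k=0$, IRR holds with $\eta=C=1$. For an integer $K$ we choose $\eps=1/(4K\delta)$, which makes $\bar\tau/\delta=K=\bar k$. The original $\ell_2$ bound would then imply
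\begin{equation}
\label{eq:false}
|x_K|\le20/(K\delta).
\end{equation}

\paragraph{(b) The initial intercept.}
Take $\alpha^\star=0$, $R=2000$ and $P=\frac12(x-2Ry)^2$, so that $\Lambda=2+4R^2$. Start from the natural choice $\alpha_0=\arg\min_\alpha\ell(\alpha,0)=R$. Let $\kappa=2=2\|\theta^o\|_2$, $\delta=1/K$ and $K\ge2\Lambda$.

If $x_k,y_k\ge0$, then $\partial_y\ell(\theta_k)\le\Lambda y_k$, so the next step raises $\beta_1$ by at most $h\Lambda y_k\le y_k$. Thus $y_{k+1}\ge0$, and
\[
x_{k+1}=(1-2h)x_k+2hRy_k\ge(1-2h)x_k\ge0.
\]
By induction $x_K\ge R(1-4/K)^K$, and the right side tends to $Re^{-4}>36$. This contradicts \eqref{eq:false} for large $K$.

\paragraph{(c) Monotonicity of the loss.}
Here the loss is not convex, which Assumptions \ref{as:rsc} and \ref{as:irr} permit. Take $R=30$, $\Lambda=3+18R^2$, $h=1/\Lambda$, and
\[
a_k=R(1+h)^{k-K}\quad(0\le k\le K),\qquad
\delta=\Bigl(K+6\sum_{k<K}a_k^2\Bigr)^{-1},\qquad \kappa=h/\delta .
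\]
Let $\alpha^\star=-a_0$ and $\theta_0=0$. Since $\sum_{k<K}a_k^2\le R^2/(2h)$, we have $K\delta\to1$ and $\kappa\to\infty$ as $K\to\infty$. In particular $\kappa\ge2\|\theta^o\|_2$ for large $K$.

Let $L_k$ be the open ray from the origin through $(a_k,1)$ in the $(x,y)$-plane. For $k<K$ choose a smooth function $\chi_k\ge0$ of the polar angle that equals $1$ near $L_k$. Take its support so narrow that it misses the other rays $L_0,\dots,L_K$ and lies in $\{3a_ky\ge x\}$. Put
\[
P(x,y)=\sum_{k<K}\chi_k\,\frac{(3a_ky-x)^3}{6a_k},\qquad P(0,0)=0.
\]
This function is non-negative. It is $C^2$, being smooth away from the origin and homogeneous of degree $3$.

For $k<K$, the $(x,y)$-gradient of $\ell$ at $(a_k,1)$ is $(-a_k,\,1+6a_k^2)$. By induction, for $k\le K$ we have
\[
(x_k,y_k)=(a_k,1),\qquad z_{k,1}=\delta\sum_{i<k}(1+6a_i^2)\le1,
\]
with $z_{K,1}=1$. As $P=0$ near $L_K$, each later step multiplies $(x,y)$ by $1-h$.

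It remains to check RSC. The $(x,y)$-Hessian of $\ell$ is $I$ on $L_K$ and at the origin. At the point $\mu(a_k,1)$, with $k<K$ and $0\le\mu\le1$, it is $I+2\mu vv^T$, where $v=(-1,3a_k)^T$. All these matrices lie between $I$ and $\Lambda I$, so Assumption \ref{as:rsc} holds. Yet $x_K=30$, which contradicts \eqref{eq:false} for large $K$. \qed

\end{document}
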